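# Reasoning About Time Without Clocks: A Decidability Dichotomy for Stable Memoryless Situation Calculus Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the temporal situation calculus, every action has a real occurrence time. Hofmann, Schupp, and Lakemeyer showed that reachability is then undecidable even over finitely many objects, but their reductions use fluents that store real numbers. We ask whether time stamps alone cause undecidability. We study *memoryless* finite-domain theories, in which the only real number attached to a situation is its start time. With polynomial time constraints, reachability is undecidable for a theory with no fluents, one action type, and a bounded horizon, in which only the algebraic initial time varies. The proof hides a counter machine in the Galois conjugates of the current time.

For open goals and *stable* memoryless theories, whose actions satisfy a continuity condition, we find the exact boundary. If finitely many semialgebraic relations are added to linear arithmetic with real algebraic coefficients, then reachability is decidable if and only if all of them are semilinear. The same holds for realizing Golog programs with open tests. Without stability and openness, the rational linear case is Turing equivalent to solving systems of purely exponential Diophantine inequalities, whose decidability we do not settle.

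## 1 Introduction

An agent in the physical world must choose when to act, and the duration of an action often depends on when it begins. A trip, for example, takes longer during rush hour. The situation calculus (SC) expresses such dependencies by giving each action a real occurrence time and allowing arithmetic on these times [5, 6].

Hofmann, Schupp, and Lakemeyer [1] studied *reachability* in this formalism: does some executable situation satisfy a given formula? They proved three undecidability results for finite domains and recovered decidability by replacing time stamps with the clocks of timed automata. Two of their reductions keep counters in real-valued fluents. The third keeps the last reset times of four clocks in fluents $\mathit{Reset}_x(t,s)$. All three therefore use several real registers, and they leave open whether the representation of time is itself an obstacle.

In this paper, we remove the registers. We call a finite-domain theory *memoryless* if its fluents mention only objects. Such a theory is a finite automaton with a single real variable, the current time, which can neither decrease nor be copied. We prove the following.

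1. **Time stamps alone are undecidable.** With polynomial constraints, reachability is undecidable for a theory with no fluents and one action type, all of whose actions occur in the interval $(0,2)$. The only input is the algebraic initial time (Theorem 5).
2. **Linearity is the exact boundary.** For stable memoryless theories and open goals, reachability is decidable in linear arithmetic with algebraic coefficients. It becomes undecidable when any semialgebraic relation that is not semilinear is added (Theorem 13). The decidable class allows exact and arbitrarily short durations, and it contains theories that have no finite bisimulation quotient.
3. **Exact deadlines amount to a problem in number theory.** For arbitrary memoryless theories with rational linear constraints, reachability is Turing equivalent to the solvability of purely exponential inequalities (Theorem 15).

Section 2 discusses related work and Section 3 defines memoryless theories. Section 4 proves undecidability and Section 5 treats linear constraints. Section 6 applies the results to Golog, and Section 7 concludes. Proofs not given in the text are in Appendix A.

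## 2 Related Work

Pinto and Reiter [5] and Reiter [6] developed the representation of time used here. Finzi and Pirri [7] combined it with temporal constraints on processes. The decidable fragment of Hofmann et al. [1] rests on the regions of Alur and Dill [2]. Their lower bound for timed actions rests on the undecidability of additive constraints with four clocks [3], recently improved to three [4]. Our lower bound uses no stored time point.

Piecewise affine maps in two dimensions simulate Turing machines [8]. In one dimension, Koiran and Moore [9] obtain universality with trigonometric functions, and Kurganskyy, Potapov, and Sancho-Caparrini [10] with piecewise rational maps. In those constructions the variable moves both up and down, which time cannot do. For one register with integer polynomial updates, reachability is PSPACE-complete [11].

A memoryless theory can also be viewed as a network with time-dependent travel times in which waiting may be forbidden. Orda and Rom [12] observed that optimal paths in such networks can be infinite, and Zeitz [13] studies their NP-hardness. Casteigts et al. [14] obtain all computable languages by allowing arbitrary computable schedules. Our travel times are semialgebraic, so every question about a bounded number of steps is decidable.

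We use several known ideas. The arithmetic coding of counter machines is due to Minsky [15] and Conway [16]. Reading a fractional part from a trace is the classical argument for Pisot numbers [17]. Summable simulation errors also occur in recent work on multivariate polynomial maps [18]. The linear case uses commutative regular expressions [19] and Kronecker's theorem, which Karimov et al. [20] likewise apply to strict inequalities between powers. Real arithmetic with the powers of one integer base is decidable [21, 22], as is existential Presburger arithmetic with two power predicates [20]. We know of no published decision procedure for the general exponential inequalities of Section 5.3.

## 3 The Situation Calculus

We follow [1, 6]. There are sorts for objects, actions, situations, and time, the last interpreted as $\mathbb R$. Situations are built from $S_0$ by $\mathrm{do}(a,s)$. An action has the form $A(\vec o,t)$, with $\mathrm{time}(A(\vec o,t))=t$ and $\mathrm{start}(\mathrm{do}(a,s))=\mathrm{time}(a)$. A situation is executable if all its actions are possible and time never decreases:
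$$\mathrm{Exec}(s):=\forall a,s'.\ \mathrm{do}(a,s')\sqsubseteq s\supset \mathrm{Poss}(a,s')\wedge \mathrm{start}(s')\le\mathrm{time}(a).$$

A *basic action theory* (BAT) $\mathcal D$ consists of initial, precondition, successor state, and foundational axioms. As in [1], there are finitely many objects, fluents, and action types, with unique names and domain closure, and the initial information is complete. A *query* $\phi$ is a formula uniform in $s$. It is *reachable* if $\mathcal D\models\exists s.\,\mathrm{Exec}(s)\wedge\phi[s]$.

A relation on $\mathbb R$ is *semialgebraic* if it is definable in $(\mathbb R,+,\cdot,<)$ without parameters. *Linear arithmetic*, written $\mathrm{Lin}$, has $+$, $<$, real algebraic constants, and multiplication by such constants. The relations definable in it are *semilinear*. For a finite set $\mathcal R$ of semialgebraic relations, $\mathrm{Lin}(\mathcal R)$ adds a predicate for each member of $\mathcal R$. Both $\mathrm{Lin}$ and full real arithmetic have effective quantifier elimination [23].

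### 3.1 Memoryless Basic Action Theories

**Definition 1.** A BAT is *memoryless* if

1. all fluents and domain-specific rigid symbols are relational, and their arguments other than the situation are objects, and
2. the initial axioms set $\mathrm{start}(S_0)$ to a real algebraic number $u_0$.

Axioms and queries may still apply arithmetic to $\mathrm{start}(s)$ and to the time of the current action, and they may quantify over reals.

A *time graph* is a finite directed multigraph with an initial vertex $q_0$, an initial time $u_0$, a relation $R\subseteq\{(u,t):u\le t\}$ on each edge, and a goal set $G_q\subseteq\mathbb R$ at each vertex. A run moves from $(q,u)$ to $(q',t)$ along an edge from $q$ to $q'$ whose relation contains $(u,t)$. It is *successful* if it ends in some $(q,t)$ with $t\in G_q$.

**Lemma 2.** *From a memoryless BAT and a query one can compute a time graph, definable in the same arithmetic, that has a successful run from $(q_0,u_0)$ iff the query is reachable. There is also such a translation in the other direction.*

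*Proof.* The vertices are the truth assignments to the ground fluent atoms. For vertices $q,q'$ and each action type $A$ with ground object arguments $\vec\rho$, add an edge. Its relation says that $u\le t$ and that, in a situation with assignment $q$ and start time $u$, the action $A(\vec\rho,t)$ is possible and leads to $q'$. Domain closure and unique names turn this into an arithmetic formula in $u,t$. The query gives $G_q$ in the same way. Conversely, use one fluent per vertex and one action type per edge. ∎

For a relation $R$, write $R^{-1}(O)=\{u:\exists t\in O.\,(u,t)\in R\}$.

**Definition 3.** A memoryless BAT is *stable* if $R^{-1}(O)$ is open for every edge relation $R$ of its time graph and every open $O\subseteq\mathbb R$. A query is *open* if every $G_q$ is open.

Stability is lower semicontinuity: a small change of the start time can be matched by a small change of the action time. Both conditions are expressible in real arithmetic and can therefore be checked. When effects do not depend on time, stability allows exact durations that vary continuously with the start time, intervals between two such durations, free waiting, and open time windows.

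**Example 4.** A coffee robot starts at time $0$. The queue at the machine vanishes at time $1$ and then grows again, and durations are proportional to its length. With $u=\mathrm{start}(s)$,
$$\begin{aligned}
\mathrm{Poss}(\mathit{serve}(t),s)&\equiv t=u+\tfrac12|1-u|,\\
\mathrm{Poss}(\mathit{refill}(t),s)&\equiv \neg\mathit{Refilled}(s)\wedge t=u+2|1-u|,\\
\mathit{Refilled}(\mathrm{do}(a,s))&\equiv(\exists t.\,a=\mathit{refill}(t))\vee\mathit{Refilled}(s).
\end{aligned}$$
Initially $\mathit{Refilled}$ is false. This BAT is memoryless, linear, and stable. The query $\phi_1:=\mathit{Refilled}(s)\wedge1.69<u<1.7$ is open. The query $\phi_2:=\mathit{Refilled}(s)\wedge u=1.7$ is not.

## 4 Reachability

We first show that the current time alone can carry an arbitrary computation.

**Theorem 5.** *There are a semialgebraic relation $\psi(u,t)$, which implies $0<u<t<2$, and an open interval $\Phi$ with algebraic endpoints that have the following property. Let $\mathcal D_{u_0}$ be the BAT with no fluents, one action type $A(t)$, and the axioms*
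$$\mathrm{start}(S_0)=u_0,\qquad \mathrm{Poss}(A(t),s)\equiv\psi(\mathrm{start}(s),t).$$
*Then $\mathcal D_{u_0}$ is stable, and the set of real algebraic $u_0$ for which $\mathrm{start}(s)\in\Phi$ is reachable is r.e.-complete.*

*Proof Idea.* Before time $1$, the time is $1-1/x$ for an algebraic integer $x$, and actions apply polynomials to $x$. The number $x$ only grows, but its three other conjugates can move back and forth. They hold two counters and a control state. A precondition cannot inspect them, so the agent guesses each instruction, and a wrong guess traps one conjugate in an error region. After time $1$, actions subtract $1$ from $x$ until its fractional part is exposed. The sum of all conjugates is an integer, so this fractional part shows whether the guessed computation was correct and has halted. ∎

The main tool is that one polynomial can act on the conjugates in three almost arbitrary ways. Let $\mathcal Z=\mathbb Z[\sqrt2,\sqrt3]$. Let $\sigma_1,\sigma_2,\sigma_3$ be its nontrivial automorphisms, which change the signs of the square roots. Put $\lambda=(2-\sqrt3)^4$. This is a unit of $\mathcal Z$ with $\lambda^{1/4}<1/3$. For $x\in\mathcal Z$ and $k=1,2,3$, define
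$$y_k(x)=\sigma_k(x)-(k-1),\qquad S(x)=y_1(x)+y_2(x)+y_3(x).$$
The trace of $x$ is an integer, so
$$x+S(x)\in\mathbb Z.\tag{1}$$

If $y_k(x)>0$, the $k$-th *level* of $x$ is $\ell_k(x)=\log_\lambda y_k(x)$. A *level map* is a continuous function $h:[\frac12,\infty)\to[1,\infty)$ such that, for some $m\in\mathbb Z$, either $h(\ell)=\ell+m$ for all large $\ell$ or $h(\ell)=m$ for all large $\ell$.

**Lemma 6.** *Let $h_1,h_2,h_3$ be level maps, with $h_3$ eventually constant. There is $P\in\mathcal Z[X]$, of degree at least $2$ and with positive leading coefficient, such that the following holds for all $x\in\mathcal Z$ and all $k$. If $\ell_k(x)\ge\frac12$, then $\ell_k(P(x))$ is defined and*
$$\big|\ell_k(P(x))-h_k(\ell_k(x))\big|\le\begin{cases}y_k(x)/8&k=1,2,\\ 1/8&k=3.\end{cases}$$

For $k=1,2$, the error decreases geometrically with the level. A counter that sweeps up and then down therefore accumulates only a bounded error, however large it becomes.

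The relation $\psi$ is bounded, and this lets us replace multiplication by any nonlinear relation.

**Corollary 7.** *If $\mathcal R$ contains a semialgebraic relation that is not semilinear, then reachability of open queries in stable memoryless BATs over $\mathrm{Lin}(\mathcal R)$ is undecidable.*

*Proof.* We use a theorem of Marker, Peterzil, and Pillay [24] and Peterzil [25]. If a semialgebraic $Y$ is not definable with parameters in $(\mathbb R,+,<,(x\mapsto cx)_{c\in\mathbb R})$, then every bounded semialgebraic set is definable with parameters in the expansion of this structure by $Y$.

A definition of a semialgebraic set in either structure uses finitely many real parameters and scalars. The tuples for which the definition is correct form a nonempty semialgebraic set, which contains an algebraic tuple. So algebraic constants suffice in both the hypothesis and the conclusion. Hence $\psi$ is definable in $\mathrm{Lin}(\mathcal R)$, and Theorem 5 applies. ∎

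The construction uses arbitrarily short actions and offers no idle waiting. Both features are necessary. If durations have a positive lower bound, then Step 1 of Appendix A.3, which also holds for semialgebraic relations, bounds the length of the runs to be examined. If waiting is always possible and has no effect, then any part of a run between two visits to a vertex can be replaced by one wait. In both cases, real quantifier elimination decides reachability.

## 5 Linear Time Constraints in the Situation Calculus

Linear constraints also allow unboundedly many actions in bounded time, as Example 4 shows. We summarize such stretches by the factor by which they change the distance to a fixed instant.

### 5.1 Chains

**Definition 8.** A *cell* is a bounded open interval $J$ with algebraic endpoints, one of which is chosen as its *center* $p$. We write $|J|$ for its length and $|t|_J=|t-p|$. A *scale set* is a set
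$$\Lambda=I\cdot g_1^*\cdots g_r^*,\qquad g^*=\{g^n:n\in\mathbb N\}.$$
Here $I$ is a nonempty bounded interval, possibly a point, with positive algebraic endpoints, and the *generators* $g_j\ne1$ are positive algebraic numbers. For $r\ge1$, the set is *contracting* if all $g_j<1$ and *expanding* if all $g_j>1$. For cells $J,J'$ and any $\Lambda\subseteq(0,\infty)$, let
$$[J,\Lambda,J']=\{(u,t)\in J\times J':|t|_{J'}/|u|_J\in\Lambda\}.$$
This relation is a *ratio link* if $\Lambda$ is a contracting or expanding scale set.

If $\Lambda$ is a finite union of intervals with algebraic endpoints, then $[J,\Lambda,J']$ is semilinear.

**Definition 9.** A *chain* is a sequence $L_1,\dots,L_m$ of semilinear relations and ratio links. It is *feasible* if there are $t_0,\dots,t_m$ with $(t_{i-1},t_i)\in L_i$ for all $i$. It is *blocked* if there are open sets $O_0,\dots,O_m$ with $O_0=\emptyset$, $O_m=\mathbb R$, and $L_i^{-1}(O_i)\subseteq O_{i-1}$ for all $i$.

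A blocked chain is infeasible. The sets $O_i$ serve only in the correctness proof and are never computed.

**Lemma 10.** *From a memoryless BAT and a query over $\mathrm{Lin}$ one can compute a finite set of chains such that:*

1. *the query is reachable iff some chain is feasible;*
2. *if the BAT is stable and the query is open and unreachable, then every chain is blocked.*

*If all constants of the input are rational, so are those of the chains.*

*Proof Idea.* Cut the relevant part of the time line into finitely many points and cells, so that inside a cell every constraint depends only on $|t|_J/|u|_J$. A run passes through each piece at most once. Ratios commute, so the runs inside a cell are described by finitely many scale sets. ∎

### 5.2 Decidability

We now eliminate ratio links.

**Lemma 11.** *From a chain with at least one ratio link one can compute finitely many chains with fewer ratio links. If the given chain is feasible, so is one of the new chains. If it is blocked, so are all of them.*

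*Proof Idea.* An initial expanding link or a final contracting link needs only boundedly many iterations. Otherwise, some contracting link is followed by an expanding one. If both are iterated many times, they merge into one relation whose generators produce either a cyclic group or a dense set of ratios. A cyclic group needs only one ratio link per chain. A dense set can be replaced by all ratios without changing the preimage of any open set. ∎

**Theorem 12.** *Reachability of open queries in stable memoryless BATs over $\mathrm{Lin}$ is decidable.*

*Proof.* Compute the chains of Lemma 10 and apply Lemma 11 until no ratio link remains. This terminates, because each chain is replaced by finitely many with fewer ratio links. Feasibility of the resulting chains is decidable in linear arithmetic. If the query is reachable, one of them is feasible. Otherwise all are blocked and hence infeasible. ∎

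Together with Corollary 7, this gives the dichotomy.

**Theorem 13.** *Let $\mathcal R$ be a finite set of semialgebraic relations. Reachability of open queries in stable memoryless BATs over $\mathrm{Lin}(\mathcal R)$ is decidable iff every member of $\mathcal R$ is semilinear.*

**Example 14.** In Example 4, serving before time $1$ gives the scale set $(1/2)^*$, refilling reflects the time about $1$, and serving afterwards gives $(3/2)^*$. The times reachable after refilling are $1+2^{-m}(3/2)^n$. They are dense in $(1,\infty)$, so $\phi_1$ is reachable. For every $n$, some executable situation is exactly $n$ actions away from $\phi_1$. Thus no finite bisimulation quotient preserves $\phi_1$, and a region construction could not replace Lemma 11. The query $\phi_2$ is unreachable because $2^{-m}(3/2)^n=7/10$ has no solution.

### 5.3 Exact Deadlines

The exponential equation for $\phi_2$ is typical of the general linear case. For $n\in\mathbb N^d$ and a vector $\beta$ of positive numbers, write $\beta^n=\prod_j\beta_j^{n_j}$. A *system of exponential inequalities* consists of finitely many conditions
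$$F(n)=\sum_i a_i\beta_i^{\,n}\ge0,\qquad a_i\in\mathbb Z,\quad\beta_i\in\mathbb Z_{>0}^d,$$
in a common unknown $n\in\mathbb N^d$. Rational coefficients, positive rational bases, strict inequalities, and equations reduce to this form by clearing denominators. In particular, these systems express $S$-unit equations over $\mathbb Q$ with any number of terms.

**Theorem 15.** *Reachability for memoryless BATs and queries over $\mathrm{Lin}$ with rational constants, with no stability or openness assumption, is Turing equivalent to the solvability of systems of exponential inequalities.*

*Proof Idea.* One direction follows from Lemma 10. For the other, the distance to a sequence of fixed instants serves as a register in which each $F(n)$ is evaluated by Horner's rule. The difficulty is that every multiplication chooses its exponents afresh. We tag the exponents with new primes, so that congruences derived from one final equality force all choices to agree. ∎

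## 6 Realizing Golog Programs

We use the programs and the transition semantics of [1]:
$$\delta::=\alpha\ \mid\ \phi?\ \mid\ \delta;\delta\ \mid\ (\delta|\delta)\ \mid\ \pi x.\,\delta\ \mid\ \delta^*\ \mid\ \delta\|\delta.$$
The operator $\pi$ chooses an object. Actions are written without their time argument, and a transition may choose any time $t\ge\mathrm{start}(s)$ at which the action is possible. Tests may mention the start time. A test is *open* if all its ground instances are open queries, so time-independent tests are always open. A *realization* is a sequence of timed actions that leads from $S_0$ to a final configuration.

**Theorem 16.** *Let $\mathcal R$ be a finite set of semialgebraic relations. For programs over $\mathrm{Lin}(\mathcal R)$ with a stable memoryless BAT and open tests, the existence of a realization is decidable iff every member of $\mathcal R$ is semilinear.*

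*Proof.* Over finitely many objects, a program has a finite, computable set of possible remaining programs [1]. Form the product of this set with the time graph. Tests occur only positively in the definitions of $\mathrm{Trans}$ and $\mathrm{Final}$. Hence each product edge is an original edge restricted to an open set of start times, and the times at which a product vertex is final form an open set. In the linear case, Lemma 2 and Theorem 12 decide whether a final configuration is reachable. Otherwise, take the program $A^*;(\mathrm{start}\in\Phi)?$ over the BATs of Corollary 7. ∎

## 7 Conclusion

Time stamps with polynomial constraints make reachability undecidable even when a theory has no fluents. For stable memoryless theories with open goals, linear arithmetic is decidable, and no proper semialgebraic extension of it is. Thus finite-domain theories have a decidable fragment besides the clocked theories of [1]. It stores no time points, but it allows durations to depend piecewise linearly on the current time.

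We have not decided the linear case with exact deadlines. By Theorem 15, doing so for rational constants means deciding exponential inequalities. Our lower bound also uses exact durations, and we do not know whether it survives when preconditions contain only strict polynomial inequalities.

## References

1. T. Hofmann, S. Schupp, G. Lakemeyer. Decidable reasoning about time in finite-domain situation calculus theories. *TIME 2026*, OASIcs 146, article 11.
2. R. Alur, D. Dill. A theory of timed automata. *Theor. Comput. Sci.* 126, 1994.
3. B. Bérard, C. Dufourd. Timed automata and additive clock constraints. *Inf. Process. Lett.* 75, 2000.
4. Three clocks suffice for undecidability of timed automata with additive constraints. arXiv:2612.07953, 2026.
5. J. Pinto, R. Reiter. Reasoning about time in the situation calculus. *Ann. Math. Artif. Intell.* 14, 1995.
6. R. Reiter. *Knowledge in Action*. MIT Press, 2001.
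7. A. Finzi, F. Pirri. Representing flexible temporal behaviors in the situation calculus. *IJCAI 2005*.
8. P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. *Theor. Comput. Sci.* 132, 1994.
9. P. Koiran, C. Moore. Closed-form analytic maps in one and two dimensions can simulate universal Turing machines. *Theor. Comput. Sci.* 210, 1999.
10. O. Kurganskyy, I. Potapov, F. Sancho-Caparrini. Reachability problems in low-dimensional iterative maps. *Int. J. Found. Comput. Sci.* 19, 2008.
11. A. Finkel, S. Göller, C. Haase. Reachability in register machines with polynomial updates. *MFCS 2013*.
12. A. Orda, R. Rom. Shortest-path and minimum-delay algorithms in networks with time-dependent edge-length. *J. ACM* 37, 1990.
13. T. Zeitz. NP-hardness of shortest path problems in networks with non-FIFO time-dependent travel times. *Inf. Process. Lett.* 179, 2023.
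14. A. Casteigts, P. Flocchini, E. Godard, N. Santoro, M. Yamashita. On the expressivity of time-varying graphs. *Theor. Comput. Sci.* 590, 2015.
15. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
16. J. H. Conway. Unpredictable iterations. *Proc. Number Theory Conference*, Boulder, 1972.
17. R. Salem. *Algebraic Numbers and Fourier Analysis*. Heath, 1963.
18. Positivity is undecidable for polynomial maps. arXiv:2612.22225, 2026.
19. J. H. Conway. *Regular Algebra and Finite Machines*. Chapman and Hall, 1971.
20. T. Karimov, F. Luca, J. Nieuwveld, J. Ouaknine, J. Worrell. On the decidability of Presburger arithmetic expanded with powers. *SODA 2025*. arXiv:2407.05191.
21. L. van den Dries. The field of reals with a predicate for the powers of two. *Manuscripta Math.* 54, 1985.
22. J. Gallego-Hernández, A. Mansutti. On the existential theory of the reals enriched with integer powers of a computable number. *STACS 2025*. arXiv:2502.02220.
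23. A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
24. D. Marker, Y. Peterzil, A. Pillay. Additive reducts of real closed fields. *J. Symb. Log.* 57, 1992.
25. Y. Peterzil. Reducts of some structures over the reals. *J. Symb. Log.* 58, 1993.
26. D. Masser. Linear relations on algebraic groups. In *New Advances in Transcendence Theory*, Cambridge University Press, 1988.

## A Proofs

### A.1 Proof of Lemma 6

We first record a standard approximation fact.

> (∗) Every point of $\mathbb R^3$ can be approximated arbitrarily well by $(\sigma_1x,\sigma_2x,\sigma_3x)$, with $x\in\mathcal Z$ as large as desired.

To see this, let $\theta=(1+\sqrt2)(2+\sqrt3)(\sqrt2+\sqrt3)$. Then $\theta>1$ and $0<|\sigma_k\theta|<\frac12$ for $k=1,2,3$. The images of $\theta^N,\theta^N\sqrt2,\theta^N\sqrt3$ in $\mathbb R^3$ are linearly independent and tend to $0$ as $N$ grows. So the image of $\mathcal Z$ is dense. Adding a high power of $\theta$ makes $x$ large and changes its image arbitrarily little.

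Put $w=\lambda^{1/2}<1$ and $c_k=k-1$. Define $f_k$ on $(0,w]$ by $f_k(\lambda^\ell)=\lambda^{h_k(\ell)}$. Near $0$, it equals $\lambda^my$ or $\lambda^m$. Since $\lambda$ is a unit, we can write it there as $b_k+a_ky$ with $a_k,b_k\in\mathcal Z$. So $f_k$ extends continuously to $[0,w]$. Moreover, there is $\kappa>0$ such that $f_1(y),f_2(y)\ge\kappa y$ and $f_3(y)\ge\kappa$ on $[0,w]$.

For $Q\in\mathcal Z[X]$, let $Q^{[k]}(y)=(\sigma_kQ)(c_k+y)-c_k$, where $\sigma_k$ acts on the coefficients. Then
$$y_k(Q(x))=Q^{[k]}(y_k(x)).$$
The polynomial $E=(3-2X)X^2$ is $0$ modulo $X^2$ and $1$ modulo $(X-1)^2$. Put
$$H=(1-E)\big(\sigma_1(b_1)+\sigma_1(a_1)X\big)+E\big(1+\sigma_2(b_2)+\sigma_2(a_2)(X-1)\big).$$
Each $\sigma_k$ is an involution, so $H^{[k]}(y)\equiv b_k+a_ky\pmod{y^2}$ for $k=1,2$. With $V=X^2(X-1)^2$, all three functions
$$g_k(y)=\frac{f_k(y)-H^{[k]}(y)}{V(c_k+y)}$$
therefore extend continuously to $[0,w]$.

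Let $\eta>0$. Approximate each $g_k$ by a real polynomial in $c_k+y$, using the Weierstrass theorem, and apply (∗) to each coefficient position. This gives $G\in\mathcal Z[X]$, of degree at least $1$ and with positive coefficients, such that
$$|(\sigma_kG)(c_k+y)-g_k(y)|\le\eta\qquad(0\le y\le w,\ k=1,2,3).$$

Let $P=H+VG$. As $\deg H\le4$, the polynomial $P$ has degree at least $5$ and a positive leading coefficient. Also $|P^{[k]}(y)-f_k(y)|\le\eta V(c_k+y)$. Hence, for a constant $C$ independent of $\eta$ and for $0<y\le w$,
$$\left|\frac{P^{[k]}(y)}{f_k(y)}-1\right|\le\begin{cases}C\eta y&k=1,2,\\ C\eta&k=3.\end{cases}$$
For sufficiently small $\eta$, we have $P^{[k]}(y)>0$, and taking logarithms gives the claim. ∎

### A.2 Proof of Theorem 5

**Step 1: a machine whose counters move in sweeps.** Fix a two-counter machine whose set of eventually halting configurations is r.e.-complete [15]. Number its labels $0,\dots,L-1$, with $0$ the halting label. Code the configuration $(i,n_1,n_2)$ by $N=i+L\,2^{n_1}3^{n_2}$. Put $K=6L$ and write $N=Km+r$ with $0\le r<K$.

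The residue $r$ determines the label and which counters are zero. The machine has halted iff $L\mid r$. Otherwise, one step changes the label and multiplies $2^{n_1}3^{n_2}$ by $1$, $2$, $3$, $\frac12$, or $\frac13$. So the next code is $a_rm+b_r$, for integers $a_r\ge1$ and $b_r\ge0$ that depend only on $r$. Put $b_r=0$ if $L\mid r$.

Consider a new machine with the following instructions, where $M_r$ and $Z_r$ exist only for $L\nmid r$.

| Instruction | Control | Counter 1 | Counter 2 |
|---|---|---|---|
| $D$ | $\mathit{div}\to\mathit{div}$ | add $-K$ | add $1$ |
| $T_r$ | $\mathit{div}\to\mathit{mul}_r$, or $\mathit{div}\to\mathit{halt}$ if $L$ divides $r$ | test for $r$, set to $b_r$ | add $0$ |
| $M_r$ | $\mathit{mul}_r\to\mathit{mul}_r$ | add $a_r$ | add $-1$ |
| $Z_r$ | $\mathit{mul}_r\to\mathit{div}$ | add $0$ | test for $0$, set to $0$ |

An instruction is *legal* if the control state matches, its test (if any) succeeds, and no counter becomes negative. From $(\mathit{div},Km+r,0)$, the unique legal run leads to $\mathit{halt}$ if $L\mid r$, and to $(\mathit{div},a_rm+b_r,0)$ otherwise. Thus reaching $\mathit{halt}$ from $(\mathit{div},N,0)$ is r.e.-hard.

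Fix one counter and a part of this run in which it is not tested. The counter strictly increases, is left unchanged at most once, and then strictly decreases. Consequently:

> (†) In such a part of the run, each value of the counter is the starting value of at most three additions.

**Step 2: instructions as polynomials.** Coordinates $k=1,2$ represent the counters, with value $n$ at level $n+3$. Coordinate $3$ represents the control, with $\mathit{halt}$ at level $2$ and the other states at distinct integer levels $\ge3$. Level $1$ means error in every coordinate.

For each instruction define $h_1,h_2,h_3$ as follows. On $[\frac12,\frac54]$, let $h_k=1$. For an integer $j\ge2$, define $h_k$ on $[j-\frac14,j+\frac14]$ by these cases:

- If the operation on coordinate $k$ is "add $m$", and $j\ge3$ and $j+m\ge3$, then $h_k(\ell)=\ell+m$.
- If it is a test or a control transition, and $j$ is the level it requires, then $h_k$ is constantly the new level.
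- Otherwise $h_k=1$.

Interpolate linearly in between. These are level maps, and $h_3$ is eventually constant. Lemma 6 gives a polynomial for each instruction. Fix an integer $B\ge2$ such that $P(x)>x$ for each of these finitely many polynomials and all real $x>B$.

Given $N$, find $x_0\in\mathcal Z$ with $x_0>B$ whose levels are within $\frac18$ of those of $(\mathit{div},N,0)$. It exists by (∗). It can be found by enumeration, because the conditions are inequalities between algebraic numbers. Apply the polynomials of any finite instruction sequence to $x_0$, and call the result $x$. We claim:

- (a) If the sequence is legal, the levels of $x$ are within $\frac14$ of those of the configuration reached.
- (b) Otherwise, all levels of $x$ are at least $\frac78$, and one is at most $\frac98$.

We prove (a) by induction on the length. By the induction hypothesis, every level map used so far was evaluated within $\frac14$ of the correct integer. So the control deviates by at most $\frac18$. A counter deviates by at most $\frac18$ initially and directly after a test. An addition from nominal level $j$ increases its deviation by at most $\lambda^{j-1/4}/8$. By (†), its deviation is at most
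$$\frac18\Big(1+3\sum_{j\ge3}\lambda^{j-1/4}\Big)<\frac14.$$

For (b), apply (a) just before the first illegal instruction. Some $h_k$ then takes the value $1$, so the $k$-th level enters $[\frac78,\frac98]$. It stays there, because all our level maps equal $1$ on this interval. All levels stay at least $\frac78$, because level maps have values at least $1$.

In either case $0<S(x)<1$. Using $3\lambda^{1/4}<1$, we obtain three possibilities:

- If the sequence is illegal, then $S(x)\ge\lambda^{9/8}>\lambda^{3/2}$.
- If it is legal and does not end in $\mathit{halt}$, then $S(x)\le3\lambda^{11/4}<\lambda^{5/2}$.
- If it is legal and ends in $\mathit{halt}$, then $\lambda^{9/4}\le S(x)\le3\lambda^{7/4}$.

So the sequence is a legal halting run iff
$$\lambda^{5/2}<S(x)<\lambda^{3/2}.\tag{2}$$

**Step 3: the theory.** Let $\psi(u,t)$ be the disjunction of the following conditions, with one copy of the first for each instruction polynomial $P$:
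$$\begin{array}{lll}
\text{compute:}&1-1/B<u<1&\wedge\quad t=1-1/P\big(\tfrac1{1-u}\big),\\
\text{turn:}&0<u<1&\wedge\quad t=2-u,\\
\text{count:}&1<u<3/2&\wedge\quad t=1/(2-u).
\end{array}$$
Each is the graph of a continuous semialgebraic function on an open interval and implies $0<u<t<2$. So the BAT is stable. Put
$$u_0=1-\frac1{x_0},\qquad\Phi=\Big\{1+\frac1{2-z}:\lambda^{5/2}<z<\lambda^{3/2}\Big\}\subseteq\big(\tfrac32,2\big).$$

Associate with a time $u\ne1$ the value $1/|1-u|$. A compute step applies $P$ to this value, and a turn preserves it. A count step requires it to exceed $2$ and subtracts $1$.

A run that reaches $(\frac32,2)$ therefore consists of compute steps producing some $x>2$, one turn, and count steps until the value is at most $2$. By (1) and $0<S(x)<1$, the final value is $2-S(x)$. The final time lies in $\Phi$ iff (2) holds. Every instruction sequence gives such a run. Hence $\Phi$ is reachable iff the machine halts from $N$.

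Only $u_0$ depends on $N$. Finally, reachability is r.e., because the existence of a successful run of any given length is a sentence of real arithmetic. ∎

### A.3 Proof of Lemma 10

We work with the time graph. Let $W_q$ be the set of times $u$ such that there is a successful run from $(q,u)$. It is a union of iterated preimages of goal sets. So it is open if the BAT is stable and the query is open.

**Step 1: large times.** Compute a rational $B>u_0$ such that each goal set and the domain of each edge relation either contains $(B,\infty)$ or is disjoint from it. Time never decreases, so beyond $B$ the set of available edges is fixed. Whether $u\in W_q$ is therefore independent of $u>B$ and can be decided by a finite graph search.

Add $(B,\infty)$ to $G_q$ whenever it is contained in $W_q$. This changes no $W_q$. In a shortest successful run, all times except possibly the last now lie in $[u_0,B]$.

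**Step 2: cells.** Take quantifier-free definitions of the edge relations, and consider the finitely many lines in the $(u,t)$-plane given by their atoms. Let $F$ consist of $u_0$, $B$, and all $p\in[u_0,B]$ such that $(p,p)$ lies on one of these lines other than the diagonal.

On each side of each $p\in F$, within $[u_0,B]$, place a cell $J$ with center $p$. Choose these cells disjoint and so small that every line meeting $J\times J$ passes through $(p,p)$. The remaining part of the diagonal over $[u_0,B]\setminus F$ has positive distance from all non-diagonal lines. Cut it into finitely many points and cells so small that $J\times J$ meets none of these lines, and take either endpoint as center.

In every cell, each line meeting $J\times J$ now passes through $(p,p)$, where $p$ is the center. So on $J\times J$ an edge relation depends only on $|t|_J/|u|_J$, and the ratios it admits form a finite union of intervals.

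**Step 3: runs inside a cell.** Suppose the center is the right endpoint, so that all admitted ratios are at most $1$. The other case is symmetric under inversion. For $u,t\in J$, there is a run from $(q,u)$ to $(q',t)$ iff $|t|_J/|u|_J$ is a product of admitted ratios along a path from $q$ to $q'$. Indeed, all intermediate times lie between $u$ and $t$ and hence in $J$. By Kleene's theorem, the set of these products is obtained from the edge ratio sets and $\{1\}$ by union, product, and star.

Let $\mathcal C$ be the class of finite unions of scale sets with $I\subseteq(0,1]$ and all generators below $1$. It contains the edge ratio sets, because $(0,a)=[a/2,a)\cdot(1/2)^*$. It is closed under union and product. For star, commutativity gives
$$(X\cup Y)^*=X^*Y^*,\qquad (I\cdot M)^*=\{1\}\cup I\cdot I^*\cdot M\quad\text{for }M=g_1^*\cdots g_r^*.$$

It remains to show $I^*\in\mathcal C$. This is clear if $I$ is a point. If $I$ has endpoints $a<b\le1$, then $I^n$ and $I^{n+1}$ overlap once $b^{n+1}>a^n$, which holds from a computable $n$ on. So $I^*$ is a computable finite union of intervals. Thus the runs inside $J$ from $q$ to $q'$ are described by a computable finite union of relations $[J,\Lambda,J]$, each semilinear or a ratio link.

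For a point $p$ of the partition, the corresponding relation is $\{(p,p)\}$ or empty, as determined by a graph search.

**Step 4: chains.** A run visits the pieces of the partition in increasing order, each in one block. Enumerate the increasing sequences of pieces, the entry and exit vertices of each block, one relation from Step 3 for each block, the connecting edges, and an optional last edge. Prefix the relation $\{(u_0,u_0)\}$ and append the identity on the goal set of the last vertex. This gives finitely many chains, and they satisfy claim 1.

For claim 2, put the open set $W_q$ at each inner position of a chain, where $q$ is the vertex at that position. Each inner link consists of pairs joined by actual runs, so the required inclusion holds. At the last link it holds because $G_q\subseteq W_q$. At the first it holds because $u_0\notin W_{q_0}$. For rational input, all choices above can be made rational. ∎

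### A.4 Proof of Lemma 11

A blocked chain stays blocked if we insert an identity, compose adjacent links, or replace a link by a subrelation. We may therefore write the chain as
$$R_0,L_1,R_1,\dots,L_k,R_k,$$
with semilinear relations $R_i$ and ratio links $L_i$.

For a scale set $\Lambda$, let $\Lambda^{\le N}$ and $\Lambda^{\ge N}$ be the subsets obtained when the exponents of the generators sum to at most $N$ and at least $N$, respectively. The first is a finite union of intervals and so gives a semilinear link. The second is a finite union of scale sets with the same generators. As $N$ grows, its elements tend uniformly and effectively to $0$ if $\Lambda$ is contracting, and to $\infty$ if $\Lambda$ is expanding.

**Case 1: $L_1=[J,\Lambda,J']$ is expanding.** Choose $0<\varepsilon\le|J|$ such that $U=\{u\in J:|u|_J<\varepsilon\}$ is contained in the range of $R_0$ or is disjoint from it. Choose $N$ such that $|J'|/\mu<\varepsilon$ for all $\mu\in\Lambda^{\ge N}$.

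Suppose a feasible tuple uses $(u,t)\in L_1$ with ratio in $\Lambda^{\ge N}$. Then $u\in U$, so all of $U$ lies in the range of $R_0$. Take $\mu'\in\Lambda$ with exponent sum exactly $N$. The point $u'\in U$ with $|u'|_J=|t|_{J'}/\mu'$ can replace $u$, and it has a predecessor under $R_0$. So replacing $\Lambda$ by $\Lambda^{\le N}$ preserves feasibility.

**Case 2: $L_k$ is contracting.** Apply the same argument in reverse, using the domain of $R_k$.

**Case 3: $L_1$ is contracting and $L_k$ is expanding.** For some $i$, the link $L_i=[J_1,\Lambda_1,J_2]$ is contracting and $L_{i+1}=[J_3,\Lambda_2,J_4]$ is expanding.

A semilinear set is a cone near each point. So we can compute $0<\varepsilon\le\min(|J_2|,|J_3|)$ such that, for $v\in J_2$ and $v'\in J_3$ within $\varepsilon$ of their centers, membership of $(v,v')$ in $R_i$ depends only on $|v'|_{J_3}/|v|_{J_2}$. The admitted ratios form a finite union $\Gamma$ of intervals. Using the generators $\frac12$ and $2$ where needed, write $\Gamma$ as a finite union of scale sets.

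Choose $N$ such that $\mu_1|J_1|<\varepsilon$ and $|J_4|/\mu_2<\varepsilon$ for all $\mu_1\in\Lambda_1^{\ge N}$ and $\mu_2\in\Lambda_2^{\ge N}$. The composition of $L_i,R_i,L_{i+1}$ is the union of three relations. The first restricts $\Lambda_1$ to $\Lambda_1^{\le N}$, and the second restricts $\Lambda_2$ to $\Lambda_2^{\le N}$. Both give chains with fewer ratio links. The third restricts both sets to their tails and equals
$$[J_1,\ \Lambda_1^{\ge N}\cdot\Gamma\cdot\Lambda_2^{\ge N},\ J_4].$$
For the nontrivial inclusion, suppose $|t|_{J_4}=\mu_1\gamma\mu_2|u|_{J_1}$ with $\gamma\in\Gamma$. The points with $|v|_{J_2}=\mu_1|u|_{J_1}$ and $|v'|_{J_3}=|t|_{J_4}/\mu_2$ are within $\varepsilon$ of their centers and have ratio $\gamma$. Hence $(v,v')\in R_i$.

This third relation is a finite union of relations $[J_1,I\cdot M,J_4]$, where the monoid $M$ has generators on both sides of $1$. We treat each in a separate chain. Multiplicative dependence of algebraic numbers is decidable [26], so we can distinguish two subcases.

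*All generators are pairwise multiplicatively dependent.* Then they lie in one infinite cyclic group. A submonoid of $\mathbb Z$ with both positive and negative elements is a group. So $M=h^*\cup(1/h)^*$ for a computable $h\ne1$. We get two chains, each with one ratio link in place of two.

*Otherwise* there are multiplicatively independent generators $g<1<g'$, since dependence of all such pairs would imply dependence of all pairs. By Kronecker's theorem, $\{g^mg'^n:m,n\in\mathbb N\}$ is dense in $(0,\infty)$. Thus the successors of every $u\in J_1$ are dense in $J_4$. Replace the relation by $J_1\times J_4$. This enlarges it, so a feasible chain stays feasible. The preimage of every open set is unchanged, so a blocked chain stays blocked. ∎

### A.5 Proof of Theorem 15

**From reachability to inequalities.** By Lemma 10, it suffices to decide feasibility of a chain with rational constants. For each ratio link, introduce a variable $\mu$ standing for $g_1^{n_1}\cdots g_r^{n_r}$. Feasibility for given values of these variables is a formula of real arithmetic. Eliminate its quantifiers and pass to disjunctive normal form. Substituting the products for the variables gives finitely many systems of exponential inequalities.

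**From inequalities to reachability.** We proceed in four steps.

*Step 1: register programs.* A register program starts with $x=1$ and executes a fixed finite sequence of instructions. An instruction adds an integer, tests $x>0$ or $x=1$, or multiplies $x$ by a freely chosen element of $c\,g_1^*\cdots g_r^*$, where $c$ and the $g_j$ are positive rationals.

Given such a program and a bound $B$, we construct a rational linear time graph with two properties. Every successful run gives an execution passing all tests. Conversely, every such execution with $|x|\le B$ throughout gives a successful run.

Split each multiplication into the constant factor, a loop over the generators below $1$, and a loop over those above $1$, in this order. In a $B$-bounded execution, all intermediate values are bounded by a computable $B'$. Give the $i$-th stage the center $p_i=3B'i$, keep the sign of $x$ in the vertex, and require $|x|\le B'$. Represent $x$ by the time $p_i-|x|$ in a contracting loop and by $p_i+|x|$ in all other stages. Every step is then a semilinear relation that does not decrease time.

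*Step 2: an ideal computation.* Let a system be given, with $d\ge1$ and no zero coefficient. Let $m$ be twice its total number of terms. For $1\le k\le m$ and $0\le j\le d$, choose primes $\pi_{k,j}$ and $\pi'_{k,j}$, all distinct and dividing no coefficient or base. Arrange that $\pi_{k,0}<\pi'_{k,0}$ and that $\pi_{k,j}>\pi'_{k,j}$ for $j\ge1$. Let $\Omega$ be the product of these primes, and let $M$ be the product of $\pi(\pi-1)$ over them.

Split into cases according to $n$ modulo $M$. In each case, substitution gives a system with the same number of terms, whose coefficients and bases are coprime to $\Omega$ and whose bases are $M$-th powers. By Euler's theorem, each base is then $1$ modulo $\pi^2$ for every chosen prime $\pi$. We also try every ordering of the terms of each inequality. This gives finitely many cases, and we fix one.

For $F(n)=\sum_{i=1}^r a_i\beta_i^n$, put $\beta_0=(1,\dots,1)$. Starting from $x=1$, perform
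$$x:=x\cdot(\beta_{i-1}/\beta_i)^n+\Omega a_i\qquad(i=1,\dots,r),$$
with componentwise division. Now $x=(1+\Omega F(n))/\beta_r^n$. Since $F(n)$ is an integer, the test $x>0$ checks $F(n)\ge0$. After this test, undo the additions and multiplications in reverse order, which restores $x=1$.

Do this for each inequality in turn, merging consecutive multiplications and inserting trivial ones. The computation takes the form
$$x:=x\cdot\gamma_k^n+e_k\quad(k=1,\dots,m),\qquad x:=x\cdot\gamma_{m+1}^n,$$
with positivity tests after some rounds and final value $1$. It has these properties:

- Each entry of each $\gamma_k$ is a quotient of integers that are $1$ modulo $\pi^2$, for every chosen prime $\pi$.
- Each $e_k$ is divisible exactly once by every chosen prime, and $\sum_ke_k=0$.
- If the terms of each inequality are ordered by increasing $\beta_i^n$, all absolute values are at most $C=1+\Omega\sum|a_i|$, where the sum is over all terms.

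*Step 3: the program.* Define
$$\tau_{k,j}=(\pi_{k,j}/\pi'_{k,j})^M,\qquad T_k(z,n)=\tau_{k,0}^{\,z+1}\prod_{j=1}^d\tau_{k,j}^{\,n_j+1},\qquad T_0=T_{m+1}=1.$$
For $k=1,\dots,m$, round $k$ of the register program is:

1. Multiply by $T_{k-1}(z,n)^{-1}\,\gamma_k^n\,T_k(z',n)$.
2. Add $1$.
3. Multiply by $T_k(z,n)^{-1}$.
4. Add $e_k$.
5. Multiply by $T_k(z,n)$.
6. Add $-1$. Then test $x>0$ if the ideal computation does so after round $k$.

The program ends with line 1 for $k=m+1$ and the test $x=1$. Each multiplication chooses its own $z,z'\in\mathbb N$ and $n\in\mathbb N^d$, so it has the form required in Step 1.

Call an execution *consistent* if, for each $1\le k\le m$, all four occurrences of $T_k$ use the same arguments. Line 1 then forces a common $n$ throughout. After round $k$, the register holds the ideal value times the positive number $T_k$. So a consistent execution passes all tests iff its $n$ solves the system.

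For each $n$ and $k$ we can choose $z$ with $\tau_{k,0}<T_k(z,n)\le1$. With the right ordering of terms, a solution therefore gives an execution bounded by $B=C+1+\max_k\tau_{k,0}^{-1}$.

*Step 4: every execution ending in $1$ is consistent.* Regard the initial value as an addition of $1$ and the final test as an addition of $-1$. For each addition of a constant $c$, let $D$ be the product of all multipliers applied before it. The final equality says
$$\sum c/D=0.\tag{3}$$

Fix $k$ and $j$, and write $\pi,\pi',\tau$ for the corresponding numbers. The factor $\tau$ occurs in four multipliers, with exponents $w_1,-w_2,w_3,-w_4$, where all $w_i\ge1$. Each $D$ has the form $\tau^hD'$, where $D'$ is a quotient of integers that are $1$ modulo both $\pi^2$ and $\pi'^2$. Put $b=1+\sum_{i<k}e_i$. The additions fall into five groups:

| Additions | Sum of constants | Exponent $h$ |
|---|---|---|
| before round $k$ | $b$ | $0$ |
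| line 2 | $1$ | $w_1$ |
| line 4 | $e_k$ | $w_1-w_2$ |
| line 6 | $-1$ | $w_1-w_2+w_3$ |
| after round $k$ | $-b-e_k$ | $w_1-w_2+w_3-w_4$ |

Multiply (3) by $\tau^{h_{\max}}$ and reduce modulo $\pi^2$. As $M\ge2$, the constants at the maximal exponent sum to $0$ modulo $\pi^2$. Only lines 2 and 6 can attain the maximum. Their constants are $1$ and $-1$, so both must attain it. Hence $w_2=w_3$.

Similarly, multiply (3) by $\tau^{h_{\min}}$ and reduce modulo $\pi'^2$. The constants at the minimal exponent sum to $0$ modulo $\pi'^2$. Only the other three groups can attain the minimum. Their sums $b$, $e_k$, and $-b-e_k$ are each nonzero modulo $\pi'^2$, because $b\equiv b+e_k\equiv1\pmod{\pi'}$ and $\pi'^2\nmid e_k$. Their total is $0$, so no two of them sum to $0$ modulo $\pi'^2$ either. All three therefore attain the minimum, which gives $w_1=w_2$ and $w_3=w_4$.

Thus $w_1=w_2=w_3=w_4$ for every $k$ and $j$, and the execution is consistent. The system is therefore solvable iff one of the finitely many time graphs obtained from Step 1 has a successful run. Lemma 2 turns these into reachability queries. ∎
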